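# Conditioning and warm starts in the Lanczos trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Lanczos trust-region method replaces a large trust-region subproblem by a growing sequence of tridiagonal ones, and starts each from the Lagrange multiplier of its predecessor. When the Hessian is indefinite this warm start may fail, and an eigenvalue is then computed. We ask how ill-conditioned the tridiagonal problems can become, and how often the warm start can fail. We work in exact arithmetic, with exact multipliers, up to the first breakdown of the Lanczos process. We show that the smallest eigenvalue of the shifted tridiagonal matrix falls at every iteration, although the shift never does. The condition numbers therefore rise to a final value $\kappa$ which is at most that of the original problem. We then prove that the warm start fails $O(\kappa^{1/3})$ times, whatever the dimension or the length of the run. This order is attained, and cannot be improved by any rule which chooses its starting value before seeing the newest diagonal entry.

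## 1 Introduction

A step of a trust-region method is found by approximately minimizing a quadratic model within an ellipsoid. For large problems, one may follow the conjugate-gradient path as far as the boundary (Steihaug, 1983, Toint, 1981). The generalized Lanczos trust-region (GLTR) method of Gould, Lucidi, Roma and Toint (1999) goes further, and minimizes the model over the feasible part of each successive Krylov space. Its $k$-th subproblem has a tridiagonal Hessian $T_k$, and is solved by finding a Lagrange multiplier $\lambda_k$.

The convergence of the resulting steps is now well understood (see Zhang, Shen and Li, 2017, Carmon and Duchi, 2018, Gould and Simoncini, 2020, Jia and Wang, 2021). The linear rate is governed by the condition number $\kappa_*$ of the Hessian shifted by the optimal multiplier. In the worst case, a fixed relative accuracy requires a multiple of $\sqrt{\kappa_*}$ iterations.

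Less is known about the subproblems met on the way. Gould et al. prove that none of them is in the *hard case*, so that $T_k+\lambda_kI$ is positive definite. They warn, however, that a subproblem may be almost hard. Lukšan, Matonoha and Vlček (2008) show that the multipliers are nondecreasing. This does not settle the matter, since the leftmost eigenvalue of $T_k$ moves in the opposite direction. A multiplier which lagged behind might make an intermediate subproblem far worse conditioned than the original.

The same competition decides how each subproblem is solved. GLTR applies Newton's method, starting from $\lambda_{k-1}$ if $T_k+\lambda_{k-1}I$ is positive definite. Otherwise the warm start *fails*, and the leftmost eigenvalue of $T_k$ is computed. The implementation of Lenders, Kirches and Potschka (2018) does likewise. We know of no earlier bound on the number of failures other than the number of iterations.

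In this paper, we show that the multiplier always moves less than the leftmost eigenvalue. Hence no subproblem is worse conditioned than the original, and the errors in the multiplier and the model value are bounded in terms of the error in that eigenvalue. A quantitative form of this result gives our main theorem: if $\kappa\le\kappa_*$ is the condition number of the last tridiagonal subproblem, there are at most $12\kappa^{1/3}+O(\log 2\kappa)$ failures. We also give problems with $(1.70\ldots-o(1))\kappa^{1/3}$ failures, and show that no extrapolation from earlier subproblems can lower the exponent. All of these results assume exact arithmetic and exact multipliers, and concern the first invariant subspace found by the Lanczos process.

Section 2 sets out the subproblems and their elementary properties, and Section 3 deals with their conditioning. In Section 4 we count failures and Newton steps. The lower bounds are in Section 5, and we close with some comments on what remains open.

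## 2 The trust-region subproblem and its Lanczos approximations

Let $H$ be symmetric, let $M$ be symmetric and positive definite, and let $\|s\|_M^2=\langle s,Ms\rangle$. Given $g\neq0$ and $\Delta>0$, the problem is to

$$\underset{s\in\mathbf R^n}{\text{minimize}}\quad q(s)\equiv\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\quad\text{subject to}\quad\|s\|_M\le\Delta. \tag{2.1}$$

A feasible $s_*$ is a global minimizer if and only if there is a $\lambda_*\ge0$ for which $H+\lambda_*M$ is positive semi-definite, $(H+\lambda_*M)s_*=-g$ and $\lambda_*(\|s_*\|_M-\Delta)=0$ (see Moré and Sorensen, 1983). We let $\kappa_*$ be the ratio of the largest to the smallest eigenvalue of $M^{-1}(H+\lambda_*M)$, with $\kappa_*=\infty$ if this matrix is singular.

Let $\mathcal K_k$ be the span of the vectors $(M^{-1}H)^lM^{-1}g$ for $0\le l\le k$, and let $m$ be the first index for which $\mathcal K_m$ is invariant under $M^{-1}H$. All iteration indices below lie between $0$ and $m$. We number components and coordinate vectors $e_l$ from zero, pad vectors with zeros when necessary, and write $\|\cdot\|$ for the Euclidean norm.

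The Lanczos method gives an $M$-orthonormal basis $Q_k$ of $\mathcal K_k$. We choose the signs of its columns so that $Q_k^Tg=-\gamma_0e_0$ and

$$T_k=Q_k^THQ_k=\begin{pmatrix}\delta_0&-\gamma_1&&\\-\gamma_1&\delta_1&\ddots&\\&\ddots&\ddots&-\gamma_k\\&&-\gamma_k&\delta_k\end{pmatrix},\qquad\gamma_0,\dots,\gamma_k>0.$$

The $k$-th subproblem is to

$$\underset{h\in\mathbf R^{k+1}}{\text{minimize}}\quad-\gamma_0\langle e_0,h\rangle+\tfrac12\langle h,T_kh\rangle\quad\text{subject to}\quad\|h\|\le\Delta. \tag{2.2}$$

Denote the leftmost eigenvalue of $T_k$ by $-\theta_k$. Strict interlacing (see Parlett, 1980) gives $\theta_0<\dots<\theta_m$. For $\lambda>\theta_k$, define

$$h_k(\lambda)=\gamma_0(T_k+\lambda I)^{-1}e_0.$$

No eigenvector of $T_k$ is orthogonal to $e_0$, so $\|h_k(\lambda)\|$ decreases strictly from infinity to zero. The multiplier for (2.2) is thus

$$\lambda_k=\min\{\lambda\ge0\mid\lambda>\theta_k\ \text{ and }\ \|h_k(\lambda)\|\le\Delta\}, \tag{2.3}$$

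and the GLTR iterate is $s_k=Q_kh_k(\lambda_k)$. We write

$$\sigma_k=\lambda_k-\theta_k>0$$

for the smallest eigenvalue of $T_k+\lambda_kI$, and $L_k$ for the largest. We put $L=L_m$ and $\kappa=L/\sigma_m$.

We also need the Lanczos polynomials

$$\pi_0(x)=1,\qquad\pi_l(x)=\frac{\det(T_{l-1}+xI)}{\gamma_1\cdots\gamma_l},$$

and the vector $p_k(x)=(\pi_0(x),\dots,\pi_k(x))^T$. By the three-term recurrence, $(T_k+xI)p_k(x)$ is a multiple of $e_k$, and vanishes when $x=\theta_k$. The zeros of $\pi_l$ are at most $\theta_{l-1}$. Therefore

$$\text{every component of }p_k(x)\text{ is positive and nondecreasing for }x\ge\theta_k. \tag{2.4}$$

The following facts are standard.

**Lemma 2.1** Suppose that $\lambda>\theta_k$, and let $G=(T_k+\lambda I)^{-1}$, $b=h_k(\lambda)$ and $v=p_k(\theta_k)$. Then

1. the entries of $G$ are positive, and $0\le h_j(\lambda)<b$ componentwise for $j<k$;
2. $\langle v,b\rangle=\gamma_0/(\lambda-\theta_k)$;
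3. $\gamma_0G_{ll}=\pi_l(\lambda)b_l$ for $0\le l\le k$;
4. the ratios $v_l/b_l$ increase with $l$.

**Proof.** An irreducible positive-definite matrix with nonpositive off-diagonal entries has a positive inverse (see Varga, 1962). The first $j+1$ components of $b$ form the vector $h_j(\lambda)+\gamma_{j+1}b_{j+1}(T_j+\lambda I)^{-1}e_j$, and part 1 follows. Part 2 holds because $Gv=v/(\lambda-\theta_k)$ and $v_0=1$.

The vector $Ge_l$ satisfies the homogeneous recurrence in rows $0,\dots,l-1$. Hence $G_{ll}=\pi_l(\lambda)G_{0l}$, which is part 3. Finally, with $A=T_k+\lambda I$ and $l<k$, summing $b_r(Av)_r-v_r(Ab)_r$ over $r>l$ gives

$$\gamma_{l+1}(v_{l+1}b_l-v_lb_{l+1})=(\lambda-\theta_k)\sum_{r>l}v_rb_r>0.\qquad\square$$

This yields the known monotonicity of the multipliers.

**Corollary 2.2** (Lukšan et al., 2008) If $j<k$, then $\lambda_j\le\lambda_k$ and $\|h_j(\lambda_j)\|\le\|h_k(\lambda_k)\|$.

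**Proof.** By part 1 of Lemma 2.1, $\lambda_k$ belongs to the set which defines $\lambda_j$ in (2.3). If $\lambda_k>0$, then $\|h_k(\lambda_k)\|=\Delta$. Otherwise both multipliers vanish, and part 1 compares the norms. □

## 3 The conditioning of the tridiagonal subproblems

Our starting point is that the solutions of two subproblems, viewed as sequences of components, cross at most once. Their inner products with a leftmost eigenvector may then be compared.

**Lemma 3.1** Suppose that $j<k$ and $\theta_j<\mu\le\lambda_k$. Let $a=h_j(\mu)$, $b=h_k(\lambda_k)$ and $v=p_k(\theta_k)$, and suppose that $\|a\|\le\|b\|$. Then there is an index $t\le j+1$ such that $b_l\le a_l$ for $l<t$ and $b_l>a_l$ for $t\le l\le k$. Moreover,

$$\langle v,a\rangle+\tfrac12\sum_{l>j}v_lb_l\le\frac{\gamma_0}{\sigma_k}\qquad\text{and}\qquad\langle v,a\rangle\ge\frac{\gamma_0}{\mu-\theta_j}. \tag{3.1}$$

**Proof.** Let $d=b-a$, so that $d_l=b_l>0$ for $j<l\le k$. For $l<j$, subtracting rows $0,\dots,l$ of the equations which define $b$ and $a$ gives

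$$(T_l+\mu I)(d_0,\dots,d_l)^T=-(\lambda_k-\mu)(b_0,\dots,b_l)^T+\gamma_{l+1}d_{l+1}e_l.$$

The matrix on the left has a positive inverse. Thus $d_{l+1}\le0$ implies that $d_0,\dots,d_l\le0$, which proves the first assertion.

Let $\rho_l=v_l/b_l$. These ratios increase, so $(\rho_l-\rho_t)(b_l^2-a_l^2)\ge0$ for every $l$. Hence

$$\sum_l\rho_l(b_l^2-a_l^2)\ge\rho_t(\|b\|^2-\|a\|^2)\ge0.$$

Since $2b_ld_l=(b_l^2-a_l^2)+d_l^2$, we obtain

$$2\langle v,d\rangle=2\sum_l\rho_lb_ld_l\ge\sum_l\rho_ld_l^2\ge\sum_{l>j}v_lb_l.$$

This is the first inequality in (3.1), as $\langle v,b\rangle=\gamma_0/\sigma_k$. For the second, (2.4) and part 2 of Lemma 2.1 give

$$\langle v,a\rangle=\langle p_j(\theta_k),a\rangle\ge\langle p_j(\theta_j),a\rangle=\frac{\gamma_0}{\mu-\theta_j}.\qquad\square$$

We record two consequences.

**Corollary 3.2** Suppose that $j<k$, and let $b=h_k(\lambda_k)$ and $v=p_k(\theta_k)$. Then

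$$0<\sum_{l>j}v_lb_l\le2\gamma_0\left(\frac1{\sigma_k}-\frac1{\sigma_j}\right). \tag{3.2}$$

If in addition $\theta_k\ge\lambda_j$, then

$$\operatorname{trace}\,(T_j+\lambda_jI)^{-1}\le\frac1{\sigma_k}. \tag{3.3}$$

**Proof.** Corollary 2.2 allows us to take $\mu=\lambda_j$ in Lemma 3.1, and (3.2) follows. If $\theta_k\ge\lambda_j$, then (2.4) and part 3 of Lemma 2.1 give

$$\langle v,a\rangle\ge\langle p_j(\lambda_j),a\rangle=\gamma_0\operatorname{trace}\,(T_j+\lambda_jI)^{-1}.$$

Combining this with (3.1) proves (3.3). □

We can now answer our first question.

**Theorem 3.3** We have $\sigma_0>\sigma_1>\dots>\sigma_m$ and $L_0<L_1<\dots<L_m$. In particular, the condition number of $T_k+\lambda_kI$ increases strictly with $k$, and its final value satisfies $\kappa\le\kappa_*$.

**Proof.** The first chain follows from (3.2), and the second from strict interlacing and Corollary 2.2. Suppose that $\kappa_*<\infty$. Then $s_*=-(H+\lambda_*M)^{-1}g$ lies in the invariant subspace $\mathcal K_m$, and its coordinates satisfy the optimality conditions for the last subproblem. Hence $\lambda_m=\lambda_*$. Every eigenvalue of $T_m$ is an eigenvalue of $M^{-1}H$, and so $\kappa\le\kappa_*$. □

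Thus GLTR meets an ill-conditioned subproblem only when (2.1) is at least as ill-conditioned.

This is not a general property of subspaces which contain the gradient. Take $M=I$, $H=\operatorname{diag}(-1,-1,2)$, $g=(2,0,4)^T$ and $\Delta^2=5$, so that $\lambda_*=2$ and $\kappa_*=4$. On the span of $g$ and $(0,1,0)^T$, the Hessian is $\operatorname{diag}(7/5,-1)$ and the gradient is $(\sqrt{20},0)^T$. The multiplier of this restricted problem is $1$, and its shifted Hessian is singular.

The decrease of $\sigma_k$ may also be read as a convergence result.

**Corollary 3.4** If $j<k$, then

$$0\le\lambda_k-\lambda_j<\theta_k-\theta_j \tag{3.4}$$

and

$$q(s_j)-q(s_k)\le\tfrac12\|s_k\|_M^2\,(\theta_k-\theta_j). \tag{3.5}$$

**Proof.** Inequality (3.4) restates Corollary 2.2 and $\sigma_k<\sigma_j$. Let $b=h_k(\lambda_k)$, and choose $\mu>\theta_j$, possibly negative, so that $a=h_j(\mu)$ has the same norm as $b$. Since $\|h_j(\lambda_k)\|<\|b\|$, we have $\mu<\lambda_k$, and Lemma 3.1 applies.

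By (3.1), $\sigma_k\le\mu-\theta_j$, that is, $\lambda_k-\mu\le\theta_k-\theta_j$. Equality of the norms rules out $t=0$, so $b_0\le a_0$. The model value at $a$ is $-\frac12\gamma_0a_0-\frac12\mu\|a\|^2$, and a similar formula holds at $b$. As $a$ is feasible for the $j$-th subproblem,

$$q(s_j)-q(s_k)\le\tfrac12\gamma_0(b_0-a_0)+\tfrac12(\lambda_k-\mu)\|b\|^2,$$

and (3.5) follows. □

Any bound for the leftmost Lanczos eigenvalue therefore transfers to GLTR. For example, let $M=I$, let $W$ be the width of the spectrum of $H$, and suppose that $H$ has a unit leftmost eigenvector $u$ with $\langle u,g\rangle\ne0$. Put $\Lambda=\log(4\|g\|^2/\langle u,g\rangle^2)$. Lemma 3 of Carmon and Duchi (2018) gives $\theta_m-\theta_k\le W\Lambda^2/(16(k+\frac12)^2)$. Hence

$$\lambda_*-\lambda_k\le\frac{W\Lambda^2}{16(k+\frac12)^2}\qquad\text{and}\qquad q(s_k)-q(s_*)\le\frac{W\|s_*\|^2}{(k+\frac12)^2}\cdot\frac{\Lambda^2}{32}.$$

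For indefinite $H$, their Theorem 1 gives the second bound with $4+\Lambda^2/8$ in place of $\Lambda^2/32$.

## 4 Solving the sequence of subproblems

When $k\ge1$ and $\lambda_k>0$, the procedure of Gould et al. (1999, Section 5.2) takes the following form.

> **Algorithm 4.1: Finding $\lambda_k$ from $\lambda_{k-1}$**
>
> 1. If $T_k+\lambda_{k-1}I$ is positive definite, set $\lambda=\lambda_{k-1}$. Otherwise the warm start fails: compute $\theta_k$, and choose $\lambda\in(\theta_k,\lambda_k]$ by adding a sufficiently small offset.
> 2. Until convergence, compute $h=h_k(\lambda)$ and replace $\lambda$ by
> $$\lambda^+=\lambda+\frac{\|h\|-\Delta}{\Delta}\cdot\frac{\|h\|^2}{\langle h,(T_k+\lambda I)^{-1}h\rangle}. \tag{4.1}$$

Step 2 is Newton's method for the equation $1/\|h_k(\lambda)\|=1/\Delta$. The left-hand side is concave and increasing, so iterates which start in $(\theta_k,\lambda_k]$ remain there and increase to $\lambda_k$ (Moré and Sorensen, 1983). By Corollary 2.2, a successful warm start lies in this interval.

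For $0<\eta\le1$, we call iteration $k$ an *$\eta$-jump* if

$$\lambda_k-\lambda_{k-1}\ge\eta\sigma_k,$$

and we let $N(\eta)$ be the number of $\eta$-jumps among $1,\dots,m$. The warm start fails precisely when $\lambda_{k-1}\le\theta_k$. Thus $N(1)$ is the number of failures.

### 4.1 How often does the warm start fail?

A first bound is immediate. At a failure, (3.3) with $j=k-1$ gives $1/\sigma_k-1/\sigma_{k-1}\ge(k-1)/L$. Summing over the failures, and using Theorem 3.3 at the other iterations, we find that

$$N(1)\le1+\sqrt{2\kappa}.$$

To do better, we examine stretches of iterations over which $\sigma_k$ changes little. The next result shows that if the multiplier is still to be overtaken within such a stretch, the leftmost eigenvalue must settle quickly. The identity (4.3) in its proof is the ground-state representation of a tridiagonal matrix (see, for instance, Frank, Simon and Weidl, 2008).

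**Lemma 4.1** Suppose that $i<j<k$, that $\theta_k\ge\lambda_j$ and that $\sigma_k\ge\frac23\sigma_i$. Then

$$\theta_j-\theta_{i+p}\le\frac{L}{2p^2}\qquad\text{for }1\le p\le j-i.$$

**Proof.** Let $G=(T_j+\lambda_jI)^{-1}$, $b=h_j(\lambda_j)$, $v=p_j(\theta_j)$ and $y=v/\|v\|$. We first show that

$$\sum_{l>i}y_l^2\le\tfrac23. \tag{4.2}$$

By part 3 of Lemma 2.1 and (2.4), $\gamma_0G_{ll}\ge v_lb_l$. Part 2 of that lemma, and (3.2) for the pair $i<j$, therefore give

$$\sum_{l\le i}G_{ll}\ge\frac1{\sigma_j}-2\left(\frac1{\sigma_j}-\frac1{\sigma_i}\right)=\frac2{\sigma_i}-\frac1{\sigma_j}.$$

The spectral decomposition of $G$ shows that $y_l^2\le\sigma_jG_{ll}$, while (3.3) gives $\operatorname{trace}G\le1/\sigma_k\le3/(2\sigma_i)$. Hence

$$\sum_{l>i}y_l^2\le\sigma_j\left(\frac3{2\sigma_i}-\frac2{\sigma_i}+\frac1{\sigma_j}\right)=1-\frac{\sigma_j}{2\sigma_i}.$$

Since $\sigma_j\ge\sigma_k\ge\frac23\sigma_i$, this proves (4.2).

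Now define $w_l=f_ly_l$, where

$$f_l=\min\left(1,\max\left(0,\frac{i+p+1-l}{p}\right)\right).$$

The components of $w$ beyond $i+p$ vanish, and $\|w\|^2\ge\frac13$ by (4.2). Expanding, and using $(T_j+\theta_jI)y=0$, we have

$$\langle w,(T_j+\theta_jI)w\rangle=\sum_{l=1}^j\gamma_ly_{l-1}y_l(f_l-f_{l-1})^2. \tag{4.3}$$

The right-hand side is at most $p^{-2}\sum_{l=i+2}^j\gamma_ly_{l-1}y_l$. To bound this sum, let $z$ be $y$ with components $0,\dots,i$ set to zero, and let $\tilde z_l=(-1)^lz_l$. The spectrum of $T_j$ has width less than $L$, so

$$4\sum_{l=i+2}^j\gamma_ly_{l-1}y_l=\langle\tilde z,T_j\tilde z\rangle-\langle z,T_jz\rangle\le L\|z\|^2\le\tfrac23L.$$

Thus the right-hand side of (4.3) is at most $L/(6p^2)$. Its left-hand side is at least $(\theta_j-\theta_{i+p})\|w\|^2\ge\frac13(\theta_j-\theta_{i+p})$, and the result follows. □

This leads to our main result.

**Theorem 4.2** For every problem (2.1) and every $0<\eta\le1$,

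$$N(\eta)\le12\left(\frac\kappa\eta\right)^{1/3}+\left(2+\left\lceil\frac1\eta\right\rceil\right)\left(1+\log_{3/2}\kappa\right).$$

In particular, the warm start fails at most $12\kappa^{1/3}+3\log_{3/2}\kappa+3$ times.

**Proof.** For $r\ge0$, let $\bar\sigma_r=(3/2)^r\sigma_m$, and let $\mathcal I_r$ be the set of indices $l$ for which $\bar\sigma_r\le\sigma_l<\bar\sigma_{r+1}$. By Theorem 3.3, these sets consist of consecutive integers and partition $\{0,\dots,m\}$. As $\sigma_0\le L$, at most $1+\log_{3/2}\kappa$ of them are nonempty.

Consider a nonempty $\mathcal I_r=\{i,\dots,k\}$, and note that $\sigma_k\ge\frac23\sigma_i$. Let $j$ be its largest member with $\lambda_j\le\theta_k$, or let $j=i-1$ if there is none. In either case $j<k$. We count the $\eta$-jumps in $\mathcal I_r$ in three groups.

Firstly, the indices $i$ and $j+1$ contribute at most two.

Secondly, each jump among $j+2,\dots,k$ raises the multiplier by at least $\eta\sigma_k$. The total rise over these iterations is $\lambda_k-\lambda_{j+1}<\lambda_k-\theta_k=\sigma_k$. This group thus contains at most $\lceil1/\eta\rceil-1$ jumps.

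Thirdly, consider $i+1,\dots,j$. Put $X_r=(L/(\eta\bar\sigma_r))^{1/3}$ and $p=\lceil X_r\rceil$. If $j-i\le p$, there are at most $p$ jumps. Otherwise Lemma 4.1 applies. By (3.4), each jump among $i+p+1,\dots,j$ raises $\theta$ by at least $\eta\bar\sigma_r$, while the total rise is at most $L/(2p^2)$. In both cases, the number of jumps in this group is at most

$$p+\frac{X_r^3}{2p^2}\le\tfrac32X_r+1.$$

Hence $\mathcal I_r$ contains at most $\frac32X_r+2+\lceil1/\eta\rceil$ jumps. The theorem follows because

$$\tfrac32\sum_{r\ge0}X_r=\frac{3/2}{1-(2/3)^{1/3}}\left(\frac\kappa\eta\right)^{1/3}<12\left(\frac\kappa\eta\right)^{1/3}.\qquad\square$$

The bound does not involve $n$ or the number of iterations. It also remains finite in the hard case for (2.1), since $\kappa$ is always finite.

### 4.2 How many Newton steps are needed?

A successful warm start may still lie very close to $\theta_k$, which is why we have allowed $\eta<1$. We measure progress by

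$$\xi=\frac{\lambda-\theta_k}{\sigma_k}\in(0,1].$$

The idea that Newton's method converges at a rate independent of the data once $\xi$ is sufficiently close to one is due to Ye (1992). The first estimate below is of this kind. The second shows that, at a jump, a single step moves well away from $\theta_k$, however small the initial offset.

**Lemma 4.3** Suppose that $k\ge1$, $\lambda_k>0$ and $\lambda\in(\theta_k,\lambda_k]$. Let $\xi$ and $\xi^+$ correspond to $\lambda$ and $\lambda^+$ in (4.1). Then

$$\xi^+\ge\tfrac12\xi(3-\xi^2)\qquad\text{and}\qquad\xi^+\ge\frac{\lambda_k-\lambda_{k-1}}{L}. \tag{4.4}$$

**Proof.** Let $\alpha_r$ be the eigenvalues of $T_k+\lambda I$, and let $\omega_r$ be the squared components of $\gamma_0e_0$ in an orthonormal basis of eigenvectors. Put $E=\lambda_k-\lambda$ and $\zeta_r=\alpha_r/(\alpha_r+E)$, so that $\zeta_r\ge\xi$. As $\|h\|\ge\Delta$, we have $\|h\|^2/\Delta\ge\frac12(\|h\|+\Delta)$. Therefore

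$$\lambda^+-\lambda\ge\frac{\|h\|^2-\Delta^2}{2\langle h,(T_k+\lambda I)^{-1}h\rangle}=\frac{\sum_r\omega_r\left(\alpha_r^{-2}-(\alpha_r+E)^{-2}\right)}{2\sum_r\omega_r\alpha_r^{-3}}\ge\min_r\tfrac12E\zeta_r(1+\zeta_r).$$

Dividing by $\sigma_k$ gives $\xi^+-\xi\ge\frac12(1-\xi)\xi(1+\xi)$, which is the first estimate.

For the second, let $y$ be the positive unit leftmost eigenvector of $T_k$. The last quotient in (4.1) is at least $\lambda-\theta_k$. Hence

$$\sigma_k\xi^+\ge\frac{(\lambda-\theta_k)\|h\|}{\Delta}\ge\frac{\gamma_0y_0}{\Delta}, \tag{4.5}$$

and it remains to bound $y_0$ from below.

Let $A=T_k+\lambda_kI$, $b=h_k(\lambda_k)$, $a=h_{k-1}(\lambda_k)$ and $u=p_k(\lambda_k)$. Let $\mathcal S$ be the subspace of vectors whose last component is zero. Since $Au$ is a multiple of $e_k$, the subspace $A\mathcal S$ is the orthogonal complement of $u$. It contains $e_0-u/\|u\|^2$, so there is a $w\in\mathcal S$ with $A(b-w)=\gamma_0u/\|u\|^2$.

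Now $a$ is the point of $\mathcal S$ nearest to $b$ in the $A$-norm, and (2.4) gives $\|u\|\ge\|p_k(\theta_k)\|=1/y_0$. Thus

$$\sigma_k\|b-a\|^2\le\|b-a\|_A^2\le\|b-w\|_A^2\le\frac{\gamma_0^2y_0^2}{\sigma_k}.$$

On the other hand, with $D=\lambda_k-\lambda_{k-1}$,

$$a=\left(I-D(T_{k-1}+\lambda_kI)^{-1}\right)h_{k-1}(\lambda_{k-1}).$$

The eigenvalues of $T_{k-1}+\lambda_kI$ lie in $(D,L]$, so $\|a\|\le(1-D/L)\Delta$. As $\|b\|=\Delta$, we conclude that $\gamma_0y_0/\sigma_k\ge\|b-a\|\ge\Delta D/L$. The second estimate now follows from (4.5). □

We may now bound the Newton steps over a whole run.

**Theorem 4.4** Let $0<\epsilon<\frac12$ and $\tau=\lceil\log_2\log_{4/3}(1/\epsilon)\rceil$. Suppose that each call of Algorithm 4.1 is given the exact value of $\lambda_{k-1}$. Then all but at most $N(\frac12)$ calls achieve $0\le\lambda_k-\lambda\le\epsilon\sigma_k$ within $\tau$ Newton steps, and the others do so within $\tau+1+\lceil\log_{11/8}\kappa\rceil$ steps. The total over $K$ Lanczos iterations is thus at most

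$$K\tau+O(\kappa^{1/3}\log2\kappa).$$

**Proof.** The first estimate in (4.4) implies that $1-\xi^+\le\frac32(1-\xi)^2$. Once $\xi\ge\frac12$, a further $\tau$ steps therefore give $1-\xi\le\frac23(3/4)^{2^\tau}\le\epsilon$.

If iteration $k$ is not a $\frac12$-jump, the warm start succeeds and has $\xi>\frac12$. If it is, the second estimate in (4.4) gives $\xi\ge\sigma_k/(2L)\ge1/(2\kappa)$ after one step. Each later step multiplies $\xi$ by at least $11/8$ so long as $\xi\le\frac12$. The total follows from Theorem 4.2. □

The accuracy in this theorem ensures that $\|h_k(\lambda)-h_k(\lambda_k)\|\le\epsilon\Delta/(1-\epsilon)$. For $\epsilon=10^{-15}$ we have $\tau=7$. The count does not include the work within the $N(1)$ eigenvalue calculations.

## 5 Worst-case examples

Two questions remain. Is the exponent in Theorem 4.2 correct? And could a better starting value reduce it? In both of our examples $M=I$, $g=-e_0$, and $H$ is tridiagonal of order $n\ge2$ with negative off-diagonal entries. Thus $m=n-1$, and $T_k$ is a leading block of $H$. If $y$ is the positive unit leftmost eigenvector of $H$, part 2 of Lemma 2.1 gives

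$$\sigma_m\ge y_0/\Delta. \tag{5.1}$$

### 5.1 Is the cube root attained?

A matrix with constant diagonals shows that it is.

**Theorem 5.1** Let $H$ have zero diagonal and off-diagonal entries $-1$, and let

$$\Delta^2=\frac{n+1}{2\sin^2(\pi/(n+1))}.$$

Then the warm start fails at every iteration $1,\dots,n-1$, and $\kappa\le1+4\Delta^2$. Hence, as $n\to\infty$,

$$N(1)\ge\left((\pi^2/2)^{1/3}-o(1)\right)\kappa^{1/3}.$$

**Proof.** Let $1\le k\le n-1$ and $\phi=\pi/(k+2)$, so that $\theta_k=2\cos\phi>0$. Substitution shows that $h_{k-1}(\theta_k)$ has components $\sin((k-l)\phi)/\sin\phi$ for $0\le l<k$. Therefore

$$\|h_{k-1}(\theta_k)\|^2\le\frac{k+2}{2\sin^2\phi}\le\Delta^2,$$

and (2.3) gives $\lambda_{k-1}\le\theta_k$.

The leftmost eigenvector of $H$ has $y_0=1/\Delta$, so $\sigma_m\ge\Delta^{-2}$ by (5.1). The spectrum of $H$ has width less than $4$. Thus $\kappa\le1+4\Delta^2=(2/\pi^2+o(1))n^3$. □

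### 5.2 Would a better prediction help?

The preceding example is so regular that one might hope to avoid its failures by extrapolation. We therefore define a *prediction rule* to be any rule which chooses a starting value for iteration $k$ from $T_{k-1}$, $\gamma_0$, $\gamma_k$, $\Delta$ and $n$. Such a rule may use all earlier multipliers, eigenvalues and eigenvectors, and lacks only the new diagonal entry $\delta_k$. It fails if its value lies outside $(\theta_k,\lambda_k]$. The choice $\lambda_{k-1}$ is one such rule.

**Theorem 5.2** For each $n\ge2$ and each deterministic prediction rule, there is a problem with $\kappa\le250(n+1)^3$ on which the rule fails $n-1$ times. For each randomized rule, there is such a problem on which the expected number of failures is at least $(n-1)/2$.

**Proof.** Given $c_0,\dots,c_n\in\{1,2\}$, define the tridiagonal matrix $B$ by

$$\langle x,Bx\rangle=\sum_{l=0}^nc_l(x_l-x_{l-1})^2,\qquad x_{-1}=x_n=0.$$

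Its eigenvalues lie in $(0,8)$. Let $H=B-8I$ and $\Delta=27(n+1)^{3/2}$. Then $\delta_k=c_k+c_{k+1}-8$, and $\gamma_k=c_k$ for $k\ge1$. The information available to the rule at iteration $k$ thus depends only on $c_0,\dots,c_k$. We shall show that the two choices of $c_{k+1}$ give disjoint intervals $(\theta_k,\lambda_k]$.

Fix $1\le k\le n-1$, and put $t=k+2$ and $\nu=3/(4t^3)$. Let $B_k=T_k+8I$ have eigenvalues $\beta_1<\beta_2<\cdots$, and let $y$ be its positive unit leftmost eigenvector, with $y_{-1}=y_{k+1}=0$.

We first bound the end components of $y$. The equation $B_ky=\beta_1y$ shows that $c_l(y_{l-1}-y_l)$ increases with $l$. Its last value is $c_{k+1}y_k\le2y_k$. Hence $y_{l-1}-y_l\le2y_k$, and so $y_l\le2(k+1-l)y_k$. Squaring and summing gives $1\le\frac43t^3y_k^2$. The same argument applies from the other end, and thus

$$y_k^2\ge\nu\qquad\text{and}\qquad y_0^2\ge\nu. \tag{5.2}$$

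Next we bound $\sigma_k$. Comparison with the case in which every $c_l$ is one gives

$$\beta_1\le8\sin^2\frac\pi{2t}<\frac{20}{t^2}\qquad\text{and}\qquad\beta_2\ge4\sin^2\frac\pi t\ge\tfrac32\beta_1.$$

In particular, $\beta_r-\beta_1\ge\beta_r/3$ for $r\ge2$. The matrix $B_k$ has a positive inverse and maps the vector of ones to $c_0e_0+c_{k+1}e_k$. The components of $u=B_k^{-1}e_0$ therefore lie in $(0,1]$. It follows that $\|u\|^2\le t$ and $y_0^2=\beta_1^2\langle y,u\rangle^2\le400/t^3$. Separating the leftmost eigenvector from the others, we obtain

$$\|h_k(\theta_k+\nu)\|^2\le\frac{y_0^2}{\nu^2}+9\|u\|^2\le712t^3+9t\le\Delta^2.$$

As $\theta_k>0$, (2.3) gives $\sigma_k\le\nu$.

Changing $c_{k+1}$ from $2$ to $1$ subtracts $e_ke_k^T$ from $T_k$. By the Rayleigh principle and (5.2), this raises $\theta_k$ by at least $\nu$. The new value of $\theta_k$ is thus at least the old value of $\lambda_k$, and the two intervals are disjoint.

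Against a deterministic rule, we choose each $c_{k+1}$ in turn so that the rule fails. Against a randomized rule, independent uniform choices cause failure with probability at least one half at each iteration. Some fixed choice then gives the stated expectation.

Finally, (5.1) and (5.2) with $k=n-1$ give $\sigma_m\ge\sqrt3/(54(n+1)^3)$. Hence $\kappa\le1+8/\sigma_m\le250(n+1)^3$. □

Thus, in the worst case, reusing the previous multiplier is within a constant factor of the best prediction rule.

## 6 Perspectives and conclusions

We have shown that the tridiagonal subproblems of GLTR become steadily worse conditioned, but never worse than the problem they approximate. The worst-case number of failed warm starts, over problems with condition number at most $\kappa$, is of order $\kappa^{1/3}$. This is a smaller order than the $\sqrt\kappa$ which governs the worst-case number of Lanczos iterations.

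The proofs of the monotonicity in Theorem 3.3, and of Theorem 4.2, use the trust-region constraint only through the inequality $\lambda_k>\theta_k$ and Corollary 2.2. These properties also hold when the constraint is replaced by a regularization term proportional to $\|s\|^p$ with $p>2$ (see Cartis, Gould and Lange, 2020). Both results therefore extend to that setting, which includes cubic regularization.

We have not found the best asymptotic constant multiplying $\kappa^{1/3}$, which lies between $(\pi^2/2)^{1/3}\approx1.70$ and $12$. Theorem 5.2 says nothing about starting values which use $\delta_k$, and an inexpensive rule of that kind might fail less often. Finally, our analysis ignores rounding errors. The monotonicity and counting results apply to any unreduced symmetric tridiagonal matrix, including a computed one, provided that its subproblems are solved exactly. The comparison $\kappa\le\kappa_*$, however, uses the exact Lanczos relations and would need a separate analysis.
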